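# Worst-case growth of multilevel tournament pivoting on hierarchical platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2D multilevel CALU algorithm runs a pivoting tournament at each of $l$ levels of parallelism, with the algorithm of the level below as its reduction operator. We study its growth factor in exact arithmetic. For binary trees of heights $h_1,\dots,h_l$, we first show that the growth on a generic matrix of order $n$ is at most $2^{(n-1)D}$, where $D=\prod_r(h_r+1)$. We then show that $D$ cannot be improved. On a fixed platform with a block-cyclic or contiguous layout, the worst case is $2^{(1-o(1))nD}$ as the block sizes become large and well separated, even among orthogonal matrices. A one-level tournament on the same processors has $1+\sum_r h_r$ in place of $D$. For the block-cyclic layout we also give an explicit lower bound for moderate block sizes. It reaches $2^{\Omega(n^{1.23})}$ when the number of levels grows with $n$.

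**Key-words:** LU, tournament pivoting, growth factor, hierarchical platforms

## 1 Introduction

Tournament pivoting selects the pivots of a whole panel in one reduction. On a hierarchical machine, every node of the reduction tree is itself a parallel computer, so it is natural to decide each match by another tournament. This saves messages at all levels, but it also changes the pivots. We ask how the resulting losses of stability combine: do the contributions of the levels add, or do they multiply?

The classical measure of stability is the growth factor. Its worst value under partial pivoting (GEPP) is $2^{n-1}$ [8, 5], and under complete or rook pivoting it is quasi-polynomial [7]. For one-level CALU with a tree of height $H$, Grigori, Demmel and Xiang [3] proved the upper bound $2^{n(H+1)-1}$ and observed that the multipliers can be exponentially large. A smaller bound holds when the matches use strong rank revealing QR [6]. These analyses do not cover a tournament that calls itself.

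Nested tournaments were introduced for two levels by Donfack, Grigori and Khabou [2]. Grigori, Jacquelin and Khabou [4] give two algorithms for any number of levels. Their 1D-ML-CALU has the stability of CALU, but minimizes latency only at the deepest level. Their 2D-ML-CALU reduces latency at every level. The evidence for its stability consists of experiments with up to three levels, and we know of no published growth analysis for it.

In the first part of this paper we bound the growth of 2D-ML-CALU by $2^{(n-1)D}$ with $D=\prod_r(h_r+1)$. The proof simply iterates a worst-case estimate, so one might expect the bound to be very pessimistic. A match sees only rows that have already won, in an order chosen by the algorithm.

In the second part we show that the exponent is nevertheless asymptotically correct, for both usual layouts and well separated block sizes. With two process rows per level and $\Pi$ process rows in all, the exponent is then about $n\Pi$ for the 2D algorithm, against at most $n(1+\log_2\Pi)$ for the 1D algorithm.

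## 2 Toward a worst-case model of nested tournaments

Level $r$, for $1\le r\le l$, has $p_r=2^{h_r}\ge2$ process rows and block size $b_r$. Level 1 is the deepest. We set $b_{l+1}=n$ and assume that $q_r=b_{r+1}/b_r$ is a multiple of $p_r$. We write

$$D_r=\prod_{i=1}^r(h_i+1),\qquad D_0=1,\qquad \Pi=p_1\cdots p_l .$$

**Selecting pivots.** The routine $S_r$ takes a real $m\times b_{r+1}$ matrix with $b_{r+1}\le m\le n$. It returns a list of $b_{r+1}$ of the input rows, unmodified and in pivot order. The routine $S_0$ is GEPP. For $r\ge1$, step $k=1,\dots,q_r$ of $S_r$ proceeds as follows.

1. The rows in positions beyond $(k-1)b_r$ are *active*. The *panel* is their $k$-th group of $b_r$ columns, taken in the current Schur complement. Its rows are distributed over the $p_r$ leaves of a perfect binary tree.
2. Each leaf orders its rows by position and calls $S_{r-1}$. Each inner node stacks the list of its left child above that of its right child and calls $S_{r-1}$. A node holding fewer than $b_r$ rows just passes them on.
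3. For $i=1,\dots,b_r$, the $i$-th row listed by the root is exchanged with the row in position $(k-1)b_r+i$. The panel is eliminated with these pivots.

The pivots of 2D-ML-CALU are those of $S_l$. Within $S_r$, *tile* $i$ consists of positions $(i-1)b_r+1,\dots,ib_r$.

**Layout types.** We consider two ways of distributing the rows.

1. In the *block-cyclic* layout, as in CALU, tile $i$ goes to the leaf labelled $i \bmod p_r$. The labelling is arbitrary, but fixed at each level. The tree is *halving* if its root separates even labels from odd labels, as in a reduction by recursive halving. Every tree with two leaves is halving.
2. In the *contiguous* layout, as in the pseudocode of [4], the $m'$ active rows are cut into intervals. The $i$-th leaf from the left receives those numbered $\lfloor (i-1)m'/p_r\rfloor+1$ to $\lfloor im'/p_r\rfloor$.

**Growth factor.** A matrix is *generic* if, for every $c$, all $c\times c$ minors in its first $c$ columns are nonzero. Almost all matrices are generic. Panels and subsets of rows inherit the property, so no call meets a zero pivot. Ties may be broken arbitrarily.

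The growth factor $g(A)$ is the largest modulus of an entry formed while eliminating $A$ with the selected pivots, divided by $\max|a_{ij}|$. We denote by $g^*$ its supremum over generic matrices of order $n$ and over the ways of breaking ties.

## 3 Multilevel growth bounds

### 3.1 Upper bound

**Theorem 1.** *For any distribution of the rows over the leaves, $g^*\le 2^{(n-1)D_l}$. For $r\ge1$, every multiplier in the elimination performed by $S_r$ on a generic matrix has modulus at most $K_r=2^{b_rD_r}$.*

*Proof.* After $c$ eliminations, each remaining row equals an input row minus a combination of the first $c$ listed input rows. Let $\nu_c$ be one plus the largest 1-norm of these coefficient vectors. We prove $\nu_c\le2^{cD_r}$ by induction on $r$. This inequality says that, on the first $c$ columns, every input row is a combination of the first $c$ listed rows with coefficients of 1-norm at most $2^{cD_r}-1$.

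For GEPP we have $\nu_{c+1}\le2\nu_c$. For $r\ge1$, fix a step and $c\le b_r$. At most $h_r+1$ calls lie on the path from a leaf to the root, and we apply the induction hypothesis at each of them. On its first $c$ columns, every panel row is then a combination of the first $c$ pivot rows of the step, with coefficients of 1-norm at most

$$(2^{cD_{r-1}}-1)^{h_r+1}\le 2^{cD_r}-1. \tag{1}$$

Hence $\nu_{t+c}\le2^{cD_r}\nu_t$ for $t=(k-1)b_r$. This completes the induction and gives the growth bound. The last coefficient of the combination in (1) is the multiplier of that row in column $c$ of the panel. ∎

### 3.2 Forcing the pivots

Our examples are sparse, and we want their behavior to persist on nearby generic matrices. We say that $X$ *forces* a list if elimination of $X$ along this list meets no zero pivot, and every run on every generic matrix close enough to $X$ returns this list. We use the same word for an initial part of the list.

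Forcing is an open condition, and it can be checked one call at a time. As long as the pivots are forced, the next panel depends continuously on the input. If the rows of $X$ reaching a call force a list, the call therefore returns that list for all nearby generic inputs. A subtree holding only zero rows of $X$ returns zero rows of $X$.

We use three rules.

- **(R1)** The runs are unchanged if rows change sign, or if the input is multiplied on the right by a nonsingular upper triangular matrix.
- **(R2)** The first pivot of a step has the largest modulus in the first column of the panel.
- **(R3)** If the earlier pivots are forced, and one entry of the current column exceeds $K_r$ times every other remaining entry in modulus, then it is forced as the next pivot. This covers a column with one nonzero entry.

Rules (R1) and (R2) hold for GEPP and follow for $S_r$ by induction. In (R1), each panel is multiplied by a diagonal block of the triangular matrix. Rule (R3) follows from Theorem 1.

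### 3.3 An explicit lower bound

**Theorem 2.** *Consider the block-cyclic layout, with $b_1\ge2$ and $q_r>p_r$ for all $r$. Let $a_r=h_r$ if the tree of level $r$ is halving, and $a_r=1$ otherwise. Then*

$$\log_2 g^*\ \ge\ (b_1-1)\prod_{r=1}^l\bigl(q_r+a_r(q_r-p_r-1)\bigr).$$

The construction starts from Wilkinson's matrix [8] and its column scalings [5]. It passes the last column from one block to the next, as in Wright's examples [9].

*Proof.* Let $w=b_{r+1}$. Call a $w\times w$ matrix $C$ a *champion of strength $\Lambda$* for $S_r$ if two conditions hold.

- Its last column $s$ has $\|s\|_\infty=1$, and its last pivot in the natural order is $\Lambda$.
- Suppose that $C$ is one block in a stack of $w\times w$ blocks, and that the other blocks vanish outside the last column and have entries of modulus less than $\Lambda$. Then the stack forces the rows of $C$ in their natural order.

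For $S_0$, take the matrix with ones on the diagonal and in the last column, $-\alpha$ below the diagonal, and zeros elsewhere. For $0<\alpha<1$ it is a champion of strength $(1+\alpha)^{b_1-1}$.

Now let $C$ be a champion of strength $\Lambda>1$ for $S_{r-1}$, and drop the index $r$. Choose $1<\lambda<\Lambda$ and put $\Delta=\operatorname{diag}(\varepsilon,\dots,\varepsilon,\lambda)$. There are finitely many arrangements of at most $n$ rows. By openness and (R1), we can thus fix $\varepsilon>0$ so that every stack made of $\pm C\Delta^i$, at most one block $\pm C\Delta^{i+1}$, and zero blocks forces the rows of $\pm C\Delta^i$.

We define a matrix $C'$ with $q\times q$ blocks. Unspecified entries are zero.

- For $k<q$, tile $k$ of panel $k$ is $C$.
- For $k\le q-p-1$, let $d\ge a$ be the height at which the leaves of tiles $k$ and $k+1$ meet. In panel $k$, put $-C\Delta^{d+1}$ in tile $k+1$ and $-C\Delta^d$ in tile $k+1+p$. These two tiles share a leaf. For $1\le i<d$, put $-C\Delta^{d-i}$ in one tile of the subtree that joins the path from this leaf at height $i$. Such a tile exists among $k+2,\dots,k+p-1$.
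- For $q-p\le k<q$, put $-C\Delta$ in tile $k+1$ of panel $k$.
- In panel $q$, tile $q$ holds the first $b-1$ columns of $C$. The last column of $C'$ is $s$ in tile 1 and zero elsewhere.

Place $C'$ in a stack whose other blocks vanish outside the last column. Since $p$ divides $q$, the leaves of its tiles do not depend on its place in the stack.

Consider a step $k<q$. Whenever two nonzero blocks meet, their exponents are consecutive and the smaller exponent wins. Tile $k$ of $C'$ is therefore forced. The exchange moves no other tile of $C'$. The elimination changes no later column except the last, and leaves the other blocks of the stack unchanged.

The last column of tile $i$ always has the form $z_is$ with $z_i\ge0$, and $z_1=1$. Indeed $C^{-1}s=e_b$, so a block $-C\Delta^t$ in tile $i$ of panel $k$ adds $\lambda^tz_k$ to $z_i$. Consequently

$$z_q\ge\lambda^{\,q-1+a(q-p-1)} .$$

At step $q$, the remaining tile of $C'$ is $C\operatorname{diag}(1,\dots,1,z_q)$. By (R1) it wins every call that it enters, provided the other blocks have entries of modulus less than $\Lambda z_q$. Thus $C'$ is a champion of strength $\Lambda z_q\ge\lambda^{q+a(q-p-1)}$.

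At level $l$, scale the first $n-1$ columns so that all entries have modulus at most one. Nearby generic matrices have a last pivot arbitrarily close to the strength. It remains to let $\alpha\to1$, and $\lambda\to\Lambda$ at each level. ∎

### 3.4 Sharpness for both layouts

For halving trees, the exponents in Theorems 1 and 2 agree asymptotically as $b_1$ and all the $q_r$ tend to infinity. Other trees and the contiguous layout present an obstacle. The rows entering a match are already sorted in pivot order. Consecutive pivot tiles then tend to lie close together in the tree, which leaves few matches between them. The next theorem shows that this sorting does not protect the algorithm.

**Theorem 3.** *Fix $l$, the trees, and either of the two layouts. Suppose that $b_1\to\infty$, that $b_{r+1}/b_r^2\to\infty$ for $1\le r<l$, and that $n/b_l\to\infty$. Then*

$$\frac{\log_2g^*}{n}\ \longrightarrow\ \prod_{r=1}^l(h_r+1).$$

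The proof is given in Appendix A. One child of each match supplies an almost triangular block, most of whose diagonal entries are tiny. The other child supplies a few rows that win early. The resulting exchanges move rows of the first block to positions of our choice, and later exchanges keep refilling those positions. This frees the construction from the order in which the rows arrived.

## 4 Stability predictions

**Orthogonal matrices.** The large growth is not caused by ill conditioning. The following reduction is the one used for partial pivoting by Barlow and Zha [1].

**Corollary 4.** *The supremum of $g$ over generic orthogonal matrices is at least $g^*/n$. In particular, Theorem 3 also holds for this supremum.*

*Proof.* Let $A=QR$ be generic. By (R1), $Q$ has the same runs as $A$. If $y^TA$ is a row formed during the elimination of $A$, the corresponding row for $Q$ is $y^TQ$. We have $\|y^TA\|_\infty\le\sqrt n\,\|y\|_2\max|a_{ij}|$, while $\|y^TQ\|_\infty\ge\|y\|_2/\sqrt n$ and $\max|q_{ij}|\le1$. ∎

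**Comparison with 1D-ML-CALU.** The 1D algorithm is equivalent to CALU on $\Pi$ process rows [4]. With a binary tree, its growth is at most $2^{(n-1)(1+\sum_rh_r)}$, by Theorem 1 with one level.

On square grids, the cost analysis in [4, §4.1] suggests the ratios $q_r=4h_r^2p_r$. For these ratios, the block-cyclic layout and halving trees, Theorem 2 gives

$$\frac{\log_2g^*}{n}\ \ge\ \Bigl(1-\frac1{b_1}\Bigr)\prod_{r=1}^l\Bigl(h_r+1-\frac{p_r+1}{4h_rp_r}\Bigr). \tag{2}$$

| Process rows per level | 1D upper bound | 2D lower bound (2), as $b_1\to\infty$ | 2D upper bound |
|---|---|---|---|
| 4, 4, 16 | 9 | 39.8 | 45 |
| 32, 4, 256 | 16 | 151.7 | 162 |
| 2 at each of $l$ levels | $l+1$ | $(13/8)^l$ | $2^l$ |

*Table 1: Bounds on $\log_2(\text{worst growth})/n$.*

**Deep hierarchies.** In the block-cyclic layout, take $p_r=2$, $q_r=8$ and $b_1=2$, so that $n=2\cdot8^l$. Theorem 2 gives

$$g^*\ge2^{13^l}=2^{(n/2)^{\log_813}},\qquad \log_813>1.23 .$$

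The worst growth is thus superexponential in $n$, although every tree has only two leaves.

## 5 Conclusion

In the worst case, the levels of a nested tournament contribute multiplicatively to the exponent of the growth factor. The latency that 2D-ML-CALU saves over 1D-ML-CALU therefore has a provable cost in stability.

These results concern worst cases in exact arithmetic. They do not contradict the good behavior observed in [4], whose test block sizes lie outside our lower bounds. For the contiguous layout we have proved sharpness only for widely separated block sizes. The exact exponent for fixed ratios $q_r$ remains open in both layouts.

## A Appendix: proof of Theorem 3

Fix an integer $N\ge4\Pi$ and put $T=(l+6)\Pi^2$. All statements below hold once the block sizes are far enough along the limit in Theorem 3. At level $r$ we write $w=b_{r+1}$ and, for $r\ge1$, $b=b_r$, $q=q_r$ and $h=h_r$. Unspecified entries are zero.

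### A.1 The induction statement

**Rich sets.** A set $R$ of input positions is *$M$-dense* for $S_0$ if $|R|\ge M$. It is $M$-dense for $S_r$ if, at every step, every leaf makes a call and the positions of $R$ that it receives are $M$-dense for that call. Deleting one position lowers $M$ by at most one. A set is *rich* for $S_r$ if it is $6b_{r+1}$-dense.

Consider a call to $S_{r-1}$ with $m$ rows, and descend through leaves to a call to $S_0$. At each stage at most $b$ positions are inactive. This gives two facts.

- **(a)** In the block-cyclic layout, a set containing $(l+6)\Pi$ whole tiles of $b$ rows is rich. Indeed, a descent at level $i$ turns $M$ positions forming whole tiles into at least $M/p_i-b$ positions forming whole smaller tiles.
- **(b)** In the contiguous layout, the call to $S_0$ receives an interval of at least $m/(p_1\cdots p_{r-1})-lb$ positions.

**Special indices.** For $1\le r<l$, set $k_0=\lceil3q/N\rceil$ and $j=k_0b+1$. For $i=1,\dots,N$, the $i$-th *group* consists of the $T$ tiles ending with tile $\lfloor iq/N\rfloor$. The $NTb$ indices in these groups are the *targets*. The index $j$ lies between the third and fourth groups, so it is not a target.

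Each target $\tau$ receives three columns of its own: two *keys* $c',c''$, followed by a *release column* $c$. We take them among the first columns of panels $2,\dots,3NTb+1$. Since $q/b\to\infty$, all these indices are smaller than every target and smaller than $j$. At level 0 there are no targets, and $j=2$.

**Reduced and transparent matrices.** A nonsingular $w\times w$ matrix $W$ is *reduced* if

$$We_1=e_1+\tfrac14e_j,\qquad We_w=e_j,\qquad We_\kappa=e_\kappa+\tfrac34e_\tau\quad\text{for each key $\kappa$ of each target $\tau$}.$$

Such a matrix satisfies $W^{-1}e_1=e_1-\frac14e_w$.

Given $\Lambda_r>0$, define an upper triangular matrix $V$ by $Ve_1=e_1$, $Ve_w=\Lambda_re_w$, and $Ve_c=e_{c'}+e_{c''}$ for each release column. The product $Z=WV$ is the same for all reduced $W$. Its nonzero columns are

$$Ze_1=e_1+\tfrac14e_j,\qquad Ze_c=e_{c'}+e_{c''}+\tfrac32e_\tau,\qquad Ze_w=\Lambda_re_j. \tag{3}$$

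A $w\times w$ matrix is *transparent* if every input made of its rows and of zero rows, in any order, forces its rows in their natural order.

**Proposition 5.** *For $0\le r<l$ there is $\Lambda_r>0$, with $(\log_2\Lambda_r)/b_{r+1}\to(1-3/N)^rD_r$, such that $S_r$ has the following two properties.*

**(L)** *For every rich set $R$ and distinct $u,v\in R$, there is an input that vanishes outside the rows $R$, has row $v$ equal to $\Lambda_re_w^T$, and forces a list. This list starts with $u$, omits $v$, and forms a reduced matrix.*

**(M)** *There is a $w\times w$ matrix $F$ such that $F+\varepsilon I$ is transparent for all small $\varepsilon>0$, and $\begin{pmatrix}F\\Z\end{pmatrix}$ forces a list. This list starts with the first row of $Z$ and forms a reduced matrix.*

Property (L) will be used at a leaf, and (M) at the matches above it.

**Level 0.** Let $C$ have order $w-1$. Its first $w-2$ columns have ones on the diagonal and $-\alpha$ below it, and its last column is $e_1$. Its last pivot is $\alpha(1+\alpha)^{w-3}$, which exceeds $\Lambda_0=2^{w-4}$ for $\alpha<1$ close to one. Put

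$$W=\begin{pmatrix}1&0\\ e_1/4&C\end{pmatrix},\qquad F=\begin{pmatrix}1/2&0\\ e_1/4&C\end{pmatrix}.$$

For (L), place the rows of $W$ in $R\setminus\{v\}$, the first one at $u$. In both (L) and (M), GEPP returns the rows of $W$ by strict comparisons. The comparisons on $F$ alone are also strict, which gives transparency.

### A.2 One amplifying step

We build inputs one panel at a time. At each step we designate some active positions as *free*. Only the rows in those positions receive entries in the panel. Earlier pivot rows vanish there, so these entries are also those of the Schur complement. Let $\zeta$ be the current last column, which lies to the right of the panel.

A step is *ready* if the free positions in the rightmost leaf form a rich set, and every subtree joining the rightmost path from the left has a leaf with at least $b$ free positions.

**Lemma 6.** *Assume Proposition 5 at level $r-1$. At a ready step of $S_r$, let $x\ne y$ be free positions in the rightmost leaf. The panel can be filled so that its pivots are forced, come from free positions, start with $x$ and omit $y$. Moreover, the new value of $|\zeta_y|$ is at least $\gamma_r|\zeta_x|$, where $\gamma_r=\Lambda_{r-1}^{h+1}/5$.*

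*Proof.* Use the objects $F,V,Z,\Lambda$ of level $r-1$, and put $V_\varepsilon=V+\varepsilon I$. Let $Y$ be given by (L) with $u=x$ and $v=y$, and let $W_0$ be the reduced matrix that it lists. Fill the rightmost leaf with $YV_\varepsilon^h$.

In the subtree joining the path at height $i$, put the rows of $(F+\varepsilon I)V_\varepsilon^{h-i}$ in free positions of one leaf. By transparency and (R1), this subtree returns them in order.

Suppose that the path node at height $i-1$ returns $W_{i-1}V_\varepsilon^{h-i+1}$, where $W_{i-1}$ tends to a reduced matrix as $\varepsilon\to0$. The node at height $i$ then receives

$$\begin{pmatrix}F+\varepsilon I\\ W_{i-1}V_\varepsilon\end{pmatrix}V_\varepsilon^{h-i}.$$

The first factor tends to the matrix in (M). By openness and (R1), for small $\varepsilon$ the node returns $W_iV_\varepsilon^{h-i}$, where $W_i$ again tends to a reduced matrix. Row $x$ stays first in every list, and row $y$ is lost at the leaf.

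The pivot block is $W_h$, and row $y$ of the panel is $\Lambda(\Lambda+\varepsilon)^he_b^T$. Let $\zeta_\pi$ be the restriction of $\zeta$ to the pivot rows. The step subtracts from $\zeta_y$ the quantity

$$\Lambda(\Lambda+\varepsilon)^h\,e_b^TW_h^{-1}\zeta_\pi .$$

The coefficient of $\zeta_x$ in $e_b^TW_h^{-1}\zeta_\pi$ tends to $-1/4$. Changing the sign of row $x$ within the panel reverses this term alone. Changing the sign of row $y$ within the panel reverses the whole update. By (R1), neither change affects the pivots. We choose both signs so that no cancellation occurs. ∎

In both layouts, a position in the rightmost leaf at step $k+1$ is also in the rightmost leaf at step $k$. We always choose $y$ among such positions. Its row is not moved at step $k$, and serves as $x$ at step $k+1$.

### A.3 From level $r-1$ to level $r<l$

Put $G=\gamma_r^{\,q-k_0-1}$ and $\Lambda_r=G/(3K_r)$. We have $k_0/q\to3/N$, $b\to\infty$ and $(\log_2K_r)/w=D_r/q\to0$. These give the limit in Proposition 5. We now construct the inputs for (L) and (M).

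**Steps $1,\dots,k_0$ for (L).** Put $\Lambda_re_w^T$ in row $v$ and $e_1^T$ in row $u$. Put $e_2^T,\dots,e_{k_0b}^T$ in other positions of $R$ beyond $w$. Rule (R3) forces the rows $e_1^T,\dots,e_{k_0b}^T$.

At each later step, the free positions are those of $R\setminus\{u,v\}$ beyond $w$ that have not yet supplied a pivot. Their rows have never moved. At most $2w+2$ positions have been deleted from $R$, and $4w-2\ge6b$. Every later step is therefore ready.

**Steps $1,\dots,k_0$ for (M).** Let the first $k_0b$ columns of $F$ be those of the identity, except that $F_{11}=1/2$ and the release columns are zero.

By (3) and (R2), row 1 of $Z$ wins column 1. In the release column $c$ of a target $\tau$, row $\tau$ of $Z$ wins because $3/2>1$. The other pivots are the diagonal rows of $F$, by (R3). Each of these pivot rows has a single nonzero entry, so later columns are unchanged. The exchanges put row $c$ of $F$ in position $w+\tau$.

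From now on, the free positions are the positions $w+\tau$. At each later step $k$, the pivots will come from these positions and be replaced by tile $k$ of $F$. The free positions thus always hold rows of $F$ from earlier tiles. Hence *all entries placed in later panels lie strictly above the diagonal of $F$.*

We check that every step $k>k_0$ is ready. In the block-cyclic layout, a single group gives each leaf at least $(l+6)\Pi$ whole tiles, and (a) applies.

In the contiguous layout, the left half of the leaves ends at position $w+(k-1)b/2$, up to rounding. It contains the free positions of the first group, since $k-1\ge3q/N$. This group meets at most two leaves, so one of them has $b$ free positions. The right half lies beyond position $w$. Its leaves, and the intervals that (b) produces inside them, have length at least $w/\Pi-lb$. This exceeds $w/N+(T+1)b$, so each of them contains a whole group of $Tb\ge6b$ free positions.

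**Steps $k_0+1,\dots,q-1$, in both cases.** Choose a free row in the rightmost leaf of step $k_0+1$ and give it the entry 1 in the last column. Starting from this row, apply Lemma 6 at every step. The chosen row is listed in place $j$. After step $q-1$, some free row has $|\zeta_i|\ge G$.

Exactly one active row outside the free positions has a nonzero last entry. It is row $v$ in (L), and row $j$ of $Z$ in (M). Its entry is still $\Lambda_r$.

**Step $q$, in both cases.** Let $x$ maximize $|\zeta_x|$ among the free rows. Let $y$ be another free row, and let $\sigma$ be the sign of $\zeta_y$, with $\sigma=1$ if $\zeta_y=0$. For $\delta>0$, fill the first column of the panel with

$$(1+\delta)\zeta_x\ \text{ in row }x,\qquad \zeta_y-\tfrac12\sigma|\zeta_x|\ \text{ in row }y,\qquad \zeta_i\ \text{ in every other free row }i .$$

Put a single 1 in each of the next $b-2$ columns, in distinct free rows other than $x$ and $y$. Rules (R2) and (R3) force $x$ and then these rows.

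As $\delta\to0$, the last entry of row $y$ now tends to $\sigma|\zeta_x|/2$, and those of the other remaining free rows tend to zero. Since $|\zeta_x|/2\ge G/2>K_r\Lambda_r$, rule (R3) forces $y$ for small $\delta$. The row holding $\Lambda_r$ is never listed, so the listed matrix has last column $e_j$.

**Making the list reduced.** Add $1/4$ in column 1 of the row listed in place $j$. For each target $\tau$, add $3/4$ in both of its key columns to the row listed in place $\tau$. In (M), all the modified rows belong to $F$.

Each modified column is the first column of a panel, and its pivot row is a unit vector. By (R2) that pivot is unchanged. Its elimination removes the new entry and affects no other column. The same list is therefore forced, and it now forms a reduced matrix.

**Transparency.** The diagonal of $F+\varepsilon I$ is positive. Entries below the diagonal occur only in column 1 and in the key columns. In each of these columns the diagonal entry is strictly the largest, and its row has no other nonzero entry. Elimination in the natural order thus changes no later column. Every pivot is forced by (R2) or (R3), wherever the rows are placed. This proves Proposition 5. ∎

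### A.4 The top level

Let $k_1=\lfloor(1-1/N)q_l\rfloor$. During the first $k_1$ steps of $S_l$ on an $n\times n$ matrix, declare all active positions free. Each leaf has at least $n/(Np_l)-b_l$ rows. Since $q_l\to\infty$, facts (a) and (b) show that these steps are ready.

Take as last column a unit vector supported in the rightmost leaf of step 1, and apply Lemma 6 at each of these steps. Their pivots are forced, and they produce an entry of modulus at least $\gamma_l^{k_1}$. Scale the first $n-1$ columns so that all input entries have modulus at most one. Passing to nearby generic matrices gives $g^*\ge\gamma_l^{k_1}$. By Proposition 5,

$$\liminf\frac{\log_2g^*}{n}\ \ge\ \Bigl(1-\frac1N\Bigr)\Bigl(1-\frac3N\Bigr)^{l-1}D_l .$$

This holds for every $N\ge4\Pi$. Together with Theorem 1, it proves Theorem 3. ∎
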